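# FAILURE OF A WATCHDOG BFGS METHOD ON SMOOTH CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Byrd and Nocedal combine the reduced Hessian BFGS method with a watchdog procedure. It takes one unit step on trial, updates the matrix between every two consecutive iterates, and, as a safeguard, refuses a trial that more than doubles the optimality residual. We show that this method, safeguard included, can fail on the function $\ln\cosh\xi_1+\ln\cosh\xi_2+\ln\cosh\xi_3$. If the backtracking factors are at least $\tau>1/(2-2\eta)$, where $\eta$ is the Armijo constant, then from an open set of starting points and ill-conditioned starting matrices the accepted iterates converge to a nonstationary point. Without the safeguard, and with the same factors, this happens arbitrarily near the minimizer of a similar function. Without the safeguard it also happens, for every deterministic backtracking rule, on some smooth uniformly convex function. Each example satisfies one of the two usual curvature bounds. When both bounds hold at all updates we prove that the safeguard is unnecessary: under the standard local assumptions, convergence of the accepted iterates to the solution implies two-step Q-superlinear convergence of all the iterates.

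**Key words.** constrained optimization, reduced Hessian methods, BFGS method, watchdog technique, counterexamples

**AMS subject classification.** 65K05, 90C53, 90C55

## 1. Introduction.

This paper concerns the watchdog version of reduced Hessian successive quadratic programming for the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0. \tag{1.1}$$

A line search on the $\ell_1$ merit function may reject good steps arbitrarily near a solution. The watchdog technique of Chamberlain, Lemaréchal, Pedersen and Powell (1982) takes such a step on trial, and returns to the previous point if no decrease follows. The return restores the iterate. If the quasi-Newton matrix has been updated in the meantime, however, the trial has a lasting effect.

Byrd and Nocedal (1988, §5.5), hereafter BN, analyze this combination with BFGS updating and an arbitrary positive definite starting matrix. They suspect that updates at distant trial points can spoil the matrix. They therefore add a safeguard on the optimality residual, and prove superlinear convergence when all iterates, trial points included, lie near a regular solution. This leaves open whether the suspected effect exists, and whether the hypothesis on the trial points can be dropped.

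There is reason to expect that it can, at least for convex problems. Powell (1976) proves global convergence of the BFGS method on convex functions with Wolfe line searches. Byrd and Nocedal (1989) treat backtracking when the function is uniformly convex on the initial level set. Liu, Han and Sun (1995) extend the convex theory to nonmonotone searches of the type of Grippo, Lampariello and Lucidi (1986), which remain in that level set. The examples of failure due to Dai (2002, 2013) and Mascarenhas (2004) are nonconvex, and the convex example of Xie (2026) is nonsmooth. The recent example of Liu, Wang, Wen, Zhang and Yuan (2026) concerns the DFP update. We know of no earlier example in which a watchdog BFGS method fails on a smooth convex function.

The algorithm is described in Section 2. In Section 3 we show that the safeguard is superfluous under the hypotheses of BN. In Section 4 we give the main example, which shows that their hypothesis on the trial points cannot be dropped. Without it, the safeguard is needed for local convergence and is not enough for global convergence. In Section 5 we construct a uniformly convex example for the method without the safeguard. The monotone method solves all of our examples from every start. None of them contradicts a theorem of BN.

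**Notation.** We write $g=\nabla f$, $A=\nabla c$ and $L=f+\lambda^Tc$. A solution is denoted by $x_*$, and $e_j=x_j-x_*$. The norm $\|\cdot\|$ is Euclidean. For nonnegative quantities, $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2. The Watchdog Method with BFGS Updating

Let the columns of $Z_j$ be an orthonormal basis for the null space of $A_j^T$. The direction at $x_j$ is

$$d_j=h_j+v_j,\qquad h_j=-Z_jB_j^{-1}Z_j^Tg_j,\qquad v_j=-A_j(A_j^TA_j)^{-1}c_j .$$

The merit function is $\phi=f+\mu\|c\|_1$. The weight $\mu$ is raised when necessary so that it exceeds the $\ell_\infty$ norm of the least squares multiplier by at least a fixed $\rho>0$. The directional derivative $D_j$ of $\phi$ at $x_j$ along $d_j$ then satisfies

$$D_j\le g_j^Th_j-\rho\|c_j\|_1. \tag{2.1}$$

Fix $\eta\in(0,\frac12)$ and $0<\tau\le\tau'<1$. A *search from* $x_j$ starts with $\alpha=1$, multiplies $\alpha$ by factors in $[\tau,\tau']$ until

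$$\phi(x_j+\alpha d_j)\le\phi(x_j)+\eta\alpha D_j, \tag{2.2}$$

and returns $x_j+\alpha d_j$. Starting from $x_1$ and a positive definite $B_1$, the method repeats the following cycle.

**Algorithm 2.1** (one cycle, starting at $x_k$)

1. Set $x_{k+1}=x_k+d_k$. If $\phi(x_{k+1})\le\phi(x_k)+\eta D_k$, end the cycle.
2. (Safeguard.) If $\|Z_{k+1}^Tg_{k+1}\|+\|c_{k+1}\|>\Gamma(\|Z_k^Tg_k\|+\|c_k\|)$, discard $x_{k+1}$ and its update, obtain a new $x_{k+1}$ by a search from $x_k$, and end the cycle.
3. Obtain $x_{k+2}$ by a search from $x_{k+1}$. If $\phi(x_{k+1})\le\phi(x_k)$ or $\phi(x_{k+2})\le\phi(x_k)+\eta D_k$, end the cycle.
4. If $\phi(x_{k+2})\le\phi(x_k)$, obtain $x_{k+3}$ by a search from $x_{k+2}$. Otherwise *restart*: obtain $x_{k+3}$ by a search from $x_k$ along $d_k$. End the cycle.

Step 2 is step (2a) of BN, who take $\Gamma=2$. Let $S$ be the set of indices at which cycles start. We call $x_k$, $k\in S$, an *accepted iterate*, and we call $x_{k+1}$ a *relaxed point* if step 3 is reached.

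As soon as $x_{j+1}$ is found, the method forms the vectors of Coleman and Conn (1984),

$$s_j=Z_j^T(x_{j+1}-x_j),\qquad y_j=Z_j^T[\nabla_xL(x_j+Z_js_j,\lambda_j)-\nabla_xL(x_j,\lambda_j)], \tag{2.3}$$

where $\lambda_j$ is a multiplier estimate. If $s_j=0$ the matrix is unchanged, and otherwise

$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{y_j^Ts_j}. \tag{2.4}$$

Thus, as BN specify, every update uses two consecutive iterates. After a restart one could instead update along $x_{k+3}-x_k$, using $Z_k$ and $\lambda_k$. Sections 3 and 5 cover this alternative as well, whereas Section 4 requires (2.3).

The theory of BN rests on the two curvature bounds

$$\text{(a)}\quad \frac{y_j^Ts_j}{\|s_j\|^2}\ge m>0,\qquad\qquad\text{(b)}\quad \frac{\|y_j\|^2}{y_j^Ts_j}\le M. \tag{2.5}$$

Our examples are unconstrained. They become instances of (1.1) if one appends a variable, constrains it to be zero, and starts at a feasible point. In this case $\phi=f$, $d_j=-H_jg_j$ with $H_j=B_j^{-1}$, and

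$$H_{j+1}=P_jH_jP_j^T+\frac{s_js_j^T}{y_j^Ts_j},\qquad P_j=I-\frac{s_jy_j^T}{y_j^Ts_j}. \tag{2.6}$$

Within a cycle we omit the subscript $k$, and write $(s,y,P)$, $(s',y',P')$ and $(s'',y'',P'')$ for the three updates. Both constructions use the following formula.

**Lemma 2.1** *In the unconstrained case, let $s=-Hg$, suppose that $y^Ts>0$, and put $\beta=-g^Ts/y^Ts$. Then*

$$d_{k+1}=-(1-\beta)s-w,\qquad w=\beta PHy. \tag{2.7}$$

**Proof:** We have $P^Tg=g+\beta y$ and $PHg=-Ps=0$. Hence $H_{k+1}g=w-\beta s$. Now use $g_{k+1}=g+y$ and $H_{k+1}y=s$. □

## 3. Convergence without the Safeguard

We first show that distant relaxed points do no lasting harm when (2.5) holds. Such a point can arise only if $B_j$ greatly underestimates the curvature along the step. The update then removes more error from the matrix than it introduces.

**Assumptions 3.1** The algorithm generates an infinite sequence, and the following conditions hold.

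1. The point $x_*$ is a Karush-Kuhn-Tucker point near which $f$ and $c$ are $C^3$. The matrix $A(x_*)$ has full column rank, and $G=Z_*^T\nabla^2_{xx}L(x_*,\lambda_*)Z_*$ is positive definite.
2. The matrices $A_j(A_j^TA_j)^{-1}$ are bounded, the weight $\mu$ is eventually constant, and $\|\lambda_j-\lambda_*\|+\|Z_j-Z_*\|=O(\|e_j\|)$.
3. Both bounds (2.5) hold whenever $s_j\ne0$.

Put $\Theta(x)=\|Z(x)^Tg(x)\|^2+\|c(x)\|_1$. We quote three results that hold under these assumptions.

**(F1)** (BN, Theorem 3.1.) There is $\beta_0>0$ such that, for every $k$, at least $5k/6$ of the indices $j\le k$ are *good*. This means that either $s_j=0$ or

$$s_j^TB_js_j\ge\beta_0\|s_j\|\|B_js_j\|,\qquad \beta_0\|s_j\|\le\|B_js_j\|\le\|s_j\|/\beta_0 .$$

**(F2)** (BN, Lemma 4.2.) If $\mu>\|\lambda_*\|_\infty$, then $\|x-x_*\|^2\lesssim\phi(x)-\phi(x_*)\lesssim\Theta(x)$ near $x_*$.

**(F3)** (Byrd and Nocedal (1989), Theorem 3.2; BN, Theorems 5.1 and 5.8.) If the whole sequence converges R-linearly to $x_*$, then $B_j$ and $B_j^{-1}$ are bounded and $\|(B_j-G)s_j\|=o(\|s_j\|)$. All steplengths are eventually one, and the convergence is two-step Q-superlinear.

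The proof of (F3) makes no use of the safeguard. It requires of the updates only that $\sum\|y_j-Gs_j\|/\|s_j\|$ be finite, and so applies to either update after a restart.

**Theorem 3.1** *Let Algorithm 2.1 be run without the safeguard, and let Assumptions 3.1 hold. If the accepted iterates converge to $x_*$, then the whole sequence converges to $x_*$ two-step Q-superlinearly, and all steplengths are eventually one.*

**Proof:** We first obtain a linear rate on $S$, adapting the proof of Lemma 5.7 of BN. Consider a cycle from $k$ to $k^+$ after the weight has become constant. Each way of ending the cycle provides an index $j\in[k,k^+)$ such that

$$\phi(x_j)\le\phi(x_k),\qquad \phi(x_{k^+})\le\phi(x_j)+\eta\alpha D_j. \tag{3.1}$$

Here $\alpha$ is either one or the result of a search from $x_j$, and $s_j$ is a positive multiple of $Z_j^Th_j$. If $j\ne k$ then $x_{k^+}=x_j+\alpha d_j$.

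Suppose that $j$ is good. Then $\|h_j\|\lesssim\|Z_j^Tg_j\|$, and (2.1) gives $-D_j\gtrsim\Theta(x_j)$. Since $\phi$ converges on $S$, (3.1) shows that $\alpha\Theta(x_j)\to0$ along such cycles. Therefore $\alpha d_j\to0$, and so $x_j\to x_*$. It follows that $\|d_j\|^2\lesssim\Theta(x_j)\to0$. The Taylor estimate

$$\phi(x_j+td_j)\le\phi(x_j)+tD_j+O(t^2\|d_j\|^2),\qquad 0\le t\le1,$$

now bounds $\alpha$ away from zero. By (F2) and (3.1), the cycle reduces $\phi-\phi(x_*)$ by a fixed factor when $k$ is large.

At least $(k-1)/3$ cycles precede an index $k\in S$. By (F1), the index $j$ fails to be good in at most $(k-1)/6$ of them. Since $\phi$ is eventually nonincreasing on $S$, (F2) gives an $r\in(0,1)$ with

$$\|e_k\|=O(r^k),\qquad k\in S. \tag{3.2}$$

We now control the other iterates. We use the positive function $\psi(B)=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B)$ of Byrd and Nocedal (1989). Formula (2.4) multiplies the determinant by $y_j^Ts_j/s_j^TB_js_j$. Together with the Cauchy-Schwarz inequality, this gives

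$$\psi(B_{j+1})\le\psi(B_j)+\delta_j-(q_j-1-\ln q_j), \tag{3.3}$$

where

$$q_j=\frac{s_j^TB_js_j}{s_j^TGs_j},\qquad \delta_j=\frac{y_j^TG^{-1}y_j}{y_j^Ts_j}-1-\ln\frac{y_j^Ts_j}{s_j^TGs_j}.$$

The parenthesis in (3.3) is nonnegative, and $\delta_j$ is bounded above by (2.5).

Call the cycle *long* if $\|h_j\|>r^{-k/4}\|Z_j^Tg_j\|$ for some $j\in\{k,k+1\}$ with $j<k^+$. For this $j$ we have $\|B_js_j\|<r^{k/4}\|s_j\|$, so $q_j=O(r^{k/4})$. Hence a long cycle with $k$ large decreases $\psi$ by at least one.

In a cycle that is not long, each of the first two steps multiplies the error by at most $O(r^{-k/4})$. By (3.2), all iterates of the cycle are within $O(r^{k/2})$ of $x_*$. Assumptions 3.1 then give $\|y_j-Gs_j\|=O(r^{k/2}\|s_j\|)$, and thus $\delta_j=O(r^{k/2})$, for each of its updates.

The cycles that are not long therefore increase $\psi$ by a finite total amount. Since $\psi>0$, only finitely many cycles are long. Consequently $\|e_j\|=O(r^{j/2})$ for all $j$, and (F3) applies. □

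Lemma 5.7 of BN assumes that all iterates lie in a small neighborhood of $x_*$. This gives (2.5), and their proof obtains convergence on $S$ without using step (2a). Theorem 3.1 therefore allows that step to be deleted from their superlinear convergence theory.

**Corollary 3.2** *Let $f\in C^3(\mathbf R^n)$ have a positive definite Hessian everywhere and a minimizer $x_*$, and let there be no constraints. Allow any test, or none, in step 2. An infinite run converges Q-superlinearly to $x_*$ if either (i) its relaxed points are bounded, or (ii) $\nabla^2f$ and its inverse are bounded on $\mathbf R^n$.*

**Proof:** The level sets of $f$ are compact. In case (i) all iterates lie in one of them, so (2.5) holds in both cases. The point $x_j$ of (3.1) lies in the level set of $x_1$, where $f-f(x_*)\lesssim\|g\|^2$. If $j$ is good then $d_j$ is bounded, so the Taylor estimate holds uniformly. This gives (3.2) with no prior assumption of convergence.

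The proof of R-linear convergence of the whole sequence is unaffected by the test in step 2. Thus $\|(B_k-G)d_k\|=o(\|d_k\|)$ on $S$. This is the condition of Dennis and Moré (1977), under which the test in step 1 eventually succeeds and the convergence is Q-superlinear. □

For these functions the set $\{x:\|g(x)\|\le\delta\}$ is bounded when $\delta$ is small, and it is bounded for every $\delta$ if $f$ is uniformly convex. The safeguarded method therefore converges for every $B_1$ if $x_1$ is near $x_*$, or if $f$ is uniformly convex. We now examine the limits of these statements.

## 4. Failure on Convex Functions with Bounded Hessian

Let $\varphi$ be an even $C^3$ function such that, for some $C$,

$$\varphi''(0)=1,\qquad 0<\varphi''(t)\le\min\{1,C|t|^{-3}\},\qquad \lim_{t\to\infty}\varphi'(t)=1. \tag{4.1}$$

Examples are $\ln\cosh t$, which is a logistic loss up to constants, and $\sqrt{1+t^2}$. For $K\ge1$ and $x=(\xi_1,\xi_2,\xi_3)$ define

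$$f(x)=\varphi(\xi_1)+K^{-1}\varphi(K\xi_2)+\varphi(\xi_3). \tag{4.2}$$

The only stationary point is the minimizer $0$. Every update has $y_j^Ts_j>0$ and satisfies (2.5b) with $M=K$.

The failure arises as follows. The points $x_{k+1}$ and $x_{k+2}$ lie far out in one orthant, where $f$ is almost affine. The update between them creates a huge eigenvalue of $H$. The update after the restart turns its eigenvector in a new direction, which causes the next excursion. The directions remain so close to a plane that the accepted iterates make almost no progress normal to it.

Throughout this section we assume that $\tau$ and a number $t\ge0$ satisfy

$$\theta\equiv2\tau(1-\eta)-1>0,\qquad \varphi''(t)\le K\eta^2/2. \tag{4.3}$$

Define

$$\bar x=(-t,0,t),\qquad \bar q=(-1,0,1)/\sqrt2,\qquad u_\pm=(1,\pm2,1),\qquad p_\pm=(1,\pm1,1).$$

The gradient $\bar g=g(\bar x)$ is a multiple of $\bar q$, which is orthogonal to $u_\pm$ and $p_\pm$. With $\bar G=\nabla^2f(\bar x)$ and $Q=4K+2\varphi''(t)$ we have

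$$p_\pm^Tu_\pm=4,\qquad p_\pm^Tu_\mp=0,\qquad u_\pm^T\bar Gu_\pm=Q,\qquad u_+^T\bar Gu_-=-\kappa Q, \tag{4.4}$$

where $0<1-\kappa=4\varphi''(t)/Q<\eta^2/2$. If the coordinates of $x$ have the signs of $-u_\pm$ and moduli at least $T$, then (4.1) gives

$$g(x)=-p_\pm+O(T^{-2}). \tag{4.5}$$

Implied constants in this section depend only on $\varphi,K,t,\eta$ and $\tau$. As there are no constraints, we reuse the letters $\lambda$, $\mu$ and $v$.

**Definition 4.1** *Let $\epsilon>0$. A point $x$ and a positive definite matrix $H$ are* trapped *if there are vectors $u,v$, a unit vector $q$ orthogonal to both, numbers $\lambda,\mu,\nu$ and a choice of sign such that, with $a=u^Tg(x)$ and $b=v^Tg(x)$,*

*(a) $\|x-\bar x\|\le\epsilon$ and $\|q-\bar q\|\le\epsilon$;*

*(b) $\|u-u_\pm\|\le\sqrt\epsilon$ and $\|v-u_\mp\|\le2\sqrt\epsilon$;*

*(c) $a>0$ and $\theta/4\le-b/a\le1-\eta$;*

*(d) $H=\lambda uu^T+\mu vv^T+E$, where $\|E\|\le\nu$, $\ \nu\ge1$, $\ \mu\ge a^{-4}\nu$ and $\lambda\ge a^{-4}\mu$.*

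**Lemma 4.1** *Let $\epsilon$ be sufficiently small, let $k\in S$, and suppose that $(x_k,H_k)$ is trapped. Without the safeguard, the cycle ends in a restart, and*

$$\|x_{k+1}\|\gtrsim a^{-7},\qquad g_{k+1}=-p_\pm+O(\epsilon). \tag{4.6}$$

*The pair $(x_{k+3},H_{k+3})$ satisfies (b), (c) and (d) with the opposite sign and with data, marked by $+$, such that*

$$\|x_{k+3}-x_k\|+\|q^+-q\|=O(a),\qquad a^+\asymp a,\qquad a^++b^+\le a+b-\tfrac12(1-\kappa)a. \tag{4.7}$$

**Proof:** Write $p=p_\pm$, $r=-b/a$ and $R=\lambda a\ge a^{-7}$. Since $u^Tq=0$, condition (a) gives $a=O(\epsilon)$.

*The relaxed step.* By (d),

$$s=-\lambda au-\mu bv-Eg=-R\,(u+O(a^4)),\qquad -g^Ts=Ra\,(1+O(a^4)). \tag{4.8}$$

Together with (4.5), this gives (4.6). Since $f$ is coercive, $f(x_{k+1})>f(x_k)$. Also $y=-(p+\bar g)+O(\epsilon)$, so (4.4) gives

$$y^Tu=-4+O(\sqrt\epsilon),\qquad y^Tv=O(\sqrt\epsilon),\qquad y^Ts\asymp R.$$

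Hence $\|P\|=O(1)$ and $\beta\asymp a$.

*The plane of the cycle.* Using (4.8) to eliminate $\lambda u$, we find

$$Hy=-\frac{u^Ty}{a}\,s+\mu\,(v^Ty+r\,u^Ty)\,v+O(\nu/a).$$

The parenthesis equals $-4r+O(\sqrt\epsilon)$, and $r\ge\theta/4$. Since $Ps=0$, the vector $w$ of Lemma 2.1 has the form

$$w=-\ell P\tilde v,\qquad \ell\asymp\mu a,\qquad \tilde v=v+O\!\left(\frac{\nu}{\mu a}\right),\qquad P\tilde v=v+O(\sqrt\epsilon). \tag{4.9}$$

Let $\Pi$ be the span of $s$ and $\tilde v$. It contains $w$ and $d_{k+1}$, and also the vector

$$\tilde u=-\frac{s+\mu b\tilde v}{\lambda a}=u+O\!\left(\frac{\nu}{\lambda a}\right).$$

Thus $\Pi$ has a unit normal $q^+=q+O(a^3)$, with $u^Tq^+=O(\nu/(\lambda a))$ and $v^Tq^+=O(\nu/(\mu a))$. From (d),

$$\|Hq^+\|=O(\nu/a). \tag{4.10}$$

We also have $\tilde u^Tg=a+O(a^3)$ and $\tilde v^Tg=b+O(a^3)$. In particular, the orthogonal projection of $g$ on $\Pi$ is $O(a)$.

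*The second step.* By (2.7), (4.8) and (4.9),

$$d_{k+1}=R\,(u+O(a)),\qquad x_{k+1}+d_{k+1}=x_k+\beta s-w=-\beta R\,(u+O(a^3)), \tag{4.11}$$

where $\beta R\asymp\lambda a^2\ge a^{-6}$. By (4.5), the derivative of $f$ along $d_{k+1}$ is $-4R(1+O(\sqrt\epsilon))$ at both ends of this step. By convexity, the unit step satisfies (2.2). Thus $s'=d_{k+1}$ and $f(x_{k+2})>f(x_k)$, so the algorithm restarts.

Since $f$ is separable and strictly convex, each coordinate of $y'$ has the sign of the corresponding coordinate of $s'$. All coordinates of $s'$ have modulus $\asymp R$, so $y'^Ts'\asymp R\|y'\|$. Moreover $\|y'\|=O((\lambda a^2)^{-2})$ by (4.5). Therefore

$$\|P'\|=O(1),\qquad 0<y'^Ts'\lesssim\frac1{\lambda a^3}. \tag{4.12}$$

*The restart.* By convexity, the acceptable steplengths along $s$ form an interval $(0,\alpha_*]$. Taylor's theorem, (4.4) and (4.8) give $\alpha_*R=(2-2\eta+O(\sqrt\epsilon))a/Q$. The search returns $\alpha\in(\tau\alpha_*,\alpha_*]$. Hence, for some $\omega\in[1+\theta,2-2\eta]$,

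$$x_{k+3}-x_k=\alpha s=-\frac{\omega a}{Q}\,u_\pm+O(a\sqrt\epsilon). \tag{4.13}$$

In particular $\alpha=O(1/\lambda)$, so $\beta-\alpha\asymp a$. The third update uses

$$s''=(\alpha-\beta)s+w=\beta R\,(u+O(a^3)),\qquad y''=p+\bar g+O(\epsilon).$$

It follows that $y''^Ts''\asymp\lambda a^2$ and $\|P''\|=O(1)$.

*The new matrix.* Put $v^+=s''/(\beta R)$. By (4.4), there is a vector $u^+=u_\mp+O(\epsilon)$ orthogonal to both $y''$ and $q^+$. The vectors $u^+,v^+$ lie in $\Pi$ and satisfy (b) with the opposite sign. By (2.6),

$$H_{k+3}=X+\mu^+v^+v^{+T},\qquad X=P''H_{k+2}P''^T,\qquad \mu^+\asymp\lambda a^2 .$$

We have $Xy''=0$. The steps $s,s',s''$ all lie in $\Pi$, so (2.6) and (4.10) give

$$Xq^+=P''P'PHq^+=O(\nu/a).$$

The vectors $y''$ and $q^+$ form a uniformly well conditioned basis of the orthogonal complement of $u^+$. Consequently

$$X=\lambda^+u^+u^{+T}+E^+,\qquad \lambda^+=\frac{u^{+T}Xu^+}{\|u^+\|^4},\qquad \|E^+\|\le\nu^+\equiv C_1\nu/a,$$

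for a constant $C_1\ge1$.

To bound $\lambda^+$ from below, note that $P''s''=0$ and (2.7) give

$$P''s'=-\frac{1-\alpha}{\beta-\alpha}\,P''w .$$

The vector $P''w$ differs from $w$ by a multiple of $s''$. By (4.9), the lines spanned by $w$ and $s''$ make an angle bounded away from zero. Thus $\|P''w\|\gtrsim\mu a$, and so $\|P''s'\|\gtrsim\mu$. Since $H_{k+2}-s's'^T/y'^Ts'$ is positive semidefinite, (4.12) yields $\|X\|\gtrsim\mu^2\lambda a^3$. As $\mu^2\lambda a^3\ge\nu a^{-13}$ dominates $\nu^+$, we obtain $\lambda^+\gtrsim\mu^2\lambda a^3$. Hence

$$\frac{\lambda^+}{\mu^+}\gtrsim\mu^2a\ge a^{-7},\qquad \frac{\mu^+}{\nu^+}\gtrsim\frac{\lambda a^3}{\nu}\ge a^{-5}. \tag{4.14}$$

*The new gradient.* The vectors $u^+-\tilde v$ and $v^+-\tilde u$ lie in $\Pi$ and have length $O(\sqrt\epsilon)$. So $u^{+T}g=b+O(a\sqrt\epsilon)$ and $v^{+T}g=a+O(a\sqrt\epsilon)$. With (4.4) and (4.13), this gives

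$$a^+=a\,(\omega\kappa-r+O(\sqrt\epsilon)),\qquad b^+=a\,(1-\omega+O(\sqrt\epsilon)). \tag{4.15}$$

For all permitted $\omega$ and $r$ we have $\eta/2\le\omega\kappa-r\le2$. Thus $a^+>0$, $a^+\asymp a$, and $-b^+/a^+\ge\theta/2-O(\sqrt\epsilon)$.

For the upper bound in (c), consider $(1-\eta)(\omega\kappa-r)-(\omega-1)$. This decreases in both $\omega$ and $r$, and so is at least

$$\eta^2-2(1-\kappa)(1-\eta)^2>0 .$$

Therefore (c) holds for the new data when $\epsilon$ is small. Condition (d) follows from (4.14) and $a^+\asymp a=O(\epsilon)$. Adding the two equations in (4.15) gives the last inequality of (4.7). □

**Theorem 4.2** *Let $f$ be given by (4.1) and (4.2), and let (4.3) hold. For every sufficiently small $\epsilon>0$ there is a nonempty open set of pairs $(x_1,B_1)$ with the following property. In every run of Algorithm 2.1 without the safeguard, each cycle ends in a restart and the relaxed points tend to infinity. The accepted iterates remain within $\epsilon$ of $\bar x$ and converge.*

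**Proof:** On the plane $\bar x+\operatorname{span}(u_+,u_-)$, the map $x\mapsto(u_+^Tg(x),u_-^Tg(x))$ vanishes at $\bar x$ and has a nonsingular derivative there. So for every small $a_1>0$ this plane contains a point $x_1=\bar x+O(a_1)$ at which the map equals $(a_1,-a_1/2)$. Take

$$u=u_+,\quad v=u_-,\quad q=\bar q,\quad E=\tfrac12I,\quad \nu=1,\quad \mu=2a_1^{-4},\quad \lambda=2a_1^{-4}\mu .$$

The resulting pair $(x_1,H_1)$ is trapped. So are all nearby pairs, with the same $u,v,q,\lambda,\mu,\nu$.

Condition (c) implies $0<a+b\le a$. As long as the pairs remain trapped, (4.7) therefore bounds the sum of the successive values of $a$ by $O(a_1)$. The total changes in $x$ and $q$ are then $O(a_1)$ as well. If $a_1$ is small enough compared with $\epsilon$, condition (a) is never violated, and Lemma 4.1 applies to every cycle. The accepted iterates form a Cauchy sequence. Since $a\to0$, the relaxed points tend to infinity by (4.6). □

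Different choices of $K$ and $t$ now give three kinds of failure.

**Theorem 4.3** *Let $f$ be given by (4.1) and (4.2), and let $\tau>1/(2-2\eta)$. The following statements hold for Algorithm 2.1 with the update (2.3), however the factors in $[\tau,\tau']$ are chosen.*

*(i) Let $K=1$, and include the safeguard with $\Gamma=2$. From a nonempty open set of pairs $(x_1,B_1)$, the accepted iterates converge to a nonstationary point. For any $\Gamma>0$ the same is true after a suitable linear change of variables.*

*(ii) Let $K=2/\eta^2$, and omit the safeguard. Then such open sets exist with $x_1$ arbitrarily close to the minimizer.*

*(iii) In the setting of (ii) there are also starting pairs for which the accepted iterates converge to the minimizer only linearly, while the relaxed points tend to infinity.*

**Proof:** (i) Take $t$ so large that (4.3) holds and $\varphi'(t)>0.7$. We have $\|g\|<\sqrt3$ everywhere, whereas $2\|\bar g\|=2\sqrt2\,\varphi'(t)>\sqrt3$. For small $\epsilon$ the safeguard therefore never intervenes in the runs of Theorem 4.2, and their limits are nonstationary.

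For general $\Gamma$, consider the function $x\mapsto f(Wx)$ with $W=I+\sigma\bar q\bar q^T$, $\sigma>0$. Apart from step 2, the algorithm is invariant under this change of variables, and gradients are multiplied by $W$. We have $Wp_\pm=p_\pm$ and $W\bar g=(1+\sigma)\bar g$. Choose $\sigma$ so that $\Gamma(1+\sigma)\|\bar g\|>\sqrt3$, and then choose $\epsilon$ small. By (4.6), the safeguard again never intervenes.

(ii) Now (4.3) holds for every $t$. Take $t>0$ as small as desired, and $\epsilon<t$.

(iii) Take $t=0$ and the particular pair constructed in the proof of Theorem 4.2. The function, $x_1$ and $H_1$ are invariant under interchange of $\xi_1$ and $\xi_3$. Hence all iterates and gradients lie in the plane $\xi_1=\xi_3$, and $q=\bar q$ in every cycle. It follows that $\|x_k\|\asymp\|g_k\|\asymp a\asymp a+b$ for $k\in S$. By (4.7), these quantities tend to zero R-linearly, and $\|x_{k+3}\|/\|x_k\|$ is bounded away from zero. □

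Part (iii) is the effect that BN suspected. It also shows that (2.5a) cannot be removed from Theorem 3.1.

## 5. Failure on Uniformly Convex Functions

The examples of Section 4 exploit small curvature far from the solution. We now show that large curvature can do the same damage, with no restriction on $\tau$. By a *deterministic rule* we mean one that selects each backtracking factor from the data computed so far. As in the work of Dai (2002) and Mascarenhas (2004), we design the iterates and fit a function to them. Here the function must stay convex, and we build it on an increasing sequence of balls.

We use the regularized maximum (see Demailly (2012), Chapter I, §5). Let $\mathcal M$ be obtained by convolving $\max(t_0,\dots,t_3)$, in each variable, with a smooth even probability density supported in $[-\tau/8,\tau/8]$. Then $\mathcal M$ is smooth, convex, nondecreasing in each variable, and not smaller than the maximum. It equals $t_i$ when $t_i$ exceeds the other arguments by at least $\tau/4$.

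Put $\epsilon=(1-\tau')/8$. For $x\ne0$ and $H=B^{-1}$ define

$$\gamma(x,H)=x^THx,\qquad a(x,H)=x^THx/\|Hx\|.$$

**Lemma 5.1** *Let $F\ge0$ be a convex $C^\infty$ function on $\mathbf R^3$ that vanishes on the unit ball. Suppose that $r\ge1$ and*

$$a(x,H)<\|x\|<1,\qquad 4r^2\|B\|\le\epsilon^2\gamma(x,H). \tag{5.1}$$

*Given $\delta>0$, there are $r^+\ge r+1$ and a convex $C^\infty$ function $F^+\ge0$, equal to $F$ on the ball of radius $r$, with the following property. Every cycle without the safeguard that starts from $(x,H)$, on the function $f(z)=\frac12\|z\|^2+F^+(z)$, evaluates $f$ only where $\|z\|<r^+$. It ends in a restart at a pair $(x^+,H^+)$ such that*

$$\|x^+\|\le\|x\|,\quad \|x^+-x\|\le2a(x,H),\quad a(x^+,H^+)<\delta,\quad 4(r^+)^2\|B^+\|\le\epsilon^2\gamma(x^+,H^+).$$

*This holds for either update after the restart.*

**Proof:** We have $g=x$, $s=-Hx$ and $\gamma\equiv\gamma(x,H)=s^TBs$. By (5.1), $s$ is not parallel to $x$. Hence $s^Tu$ takes all values near zero as $u$ ranges over the ellipse $\{u:x^Tu=0,\ u^TBu=\gamma\}$. For every large $\kappa\ge2$ we can thus choose $u$ on this ellipse with $\kappa s^Tu=\|s\|^2$. The vector $v=\kappa u-s$ satisfies

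$$v^Ts=0,\qquad v^Tx=\gamma. \tag{5.2}$$

Fix $\kappa$ so large that $\gamma/\|v\|<\delta$, and put $r^+=r+2+(1+\gamma)\|s\|+\|u\|$.

Since $u^TBs=0$, the affine functions

$$\xi(z)=s^TB(z-x)/\gamma,\qquad \zeta(z)=u^TB(z-x)/\gamma$$

are the coordinates along $s$ and $u$ in the plane $x+\operatorname{span}(s,u)$. On the ball of radius $r$, both have modulus at most $2r(\|B\|/\gamma)^{1/2}\le\epsilon$.

Let $T\ge1$ be a large parameter, and put $\beta=\gamma/T$. All estimates below refer to $T\to\infty$ and are uniform in the backtracking factors. Define

$$\begin{aligned}
l_1&=T(\xi+\zeta-4\epsilon)-s^T(z-x),\\
l_2&=l_1+T(\kappa-1)(\xi-1+\beta\zeta)-\zeta-\tau/2,\\
l_3&=T(4\epsilon-1-\zeta)/(4\epsilon),
\end{aligned}$$

and $F^+=\mathcal M(F,l_1,l_2,l_3)$. This function is smooth, convex and nonnegative. The $l_i$ tend uniformly to $-\infty$ on the ball of radius $r$, so $F^+=F$ there for large $T$.

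*The iterates.* On the segment $z(t)=x+s+t(\beta s-u)$, $0\le t\le1$, we have

$$l_1=T(1-4\epsilon-t)+O(1),\qquad l_2-l_1=t-\tau/2. \tag{5.3}$$

Moreover $l_3\le-T$ for $t\le\tau'=1-8\epsilon$, and $l_3=T$ at $t=1$. For large $T$, therefore, $F^+=l_1$ near $z(0)=x_{k+1}$, and $F^+=l_2$ near $z(t)$ for $t\in[\tau,\tau']$.

It follows that $y=TB(s+u)/\gamma$ and $y^Ts=T$. In Lemma 2.1 we obtain $w=Pu=u-s$, and so $d_{k+1}=\beta s-u$. The search from $x_{k+1}$ thus runs along $z(t)$, with initial slope $-T+O(1)$. It rejects $t=1$, because $f(z(1))\ge T>f(z(0))$. By (5.3) it accepts the next trial $\alpha'\in[\tau,\tau']$.

Both $f(x_{k+1})$ and $f(x_{k+2})$ are at least $4\epsilon T+O(1)$. The cycle therefore ends in a restart, at $x^+=x+\alpha s$. Since $\frac12\|x^+\|^2\le f(x^+)\le\frac12\|x\|^2$, we have $\|x^+\|\le\|x\|$, and hence $\|\alpha s\|\le2a(x,H)$. Also $\alpha=\xi(x^+)\le\epsilon$.

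*The inverse matrix.* We have

$$s'=-\alpha'u+O(1/T),\qquad y'=T(\kappa-1)Bs/\gamma+O(1),\qquad y'^Ts'=\|s'\|^2+\alpha'\asymp1,$$

where the last equality uses (5.3). The matrix $P$ does not depend on $T$, so $H_{k+1}=O(1)$. As $P^TBs=-Bu$, we find $y'^TH_{k+1}y'=T^2(\kappa-1)^2/\gamma+O(T)$. Now (2.6) gives

$$H_{k+2}=c_1T^2uu^T+O(T),\qquad c_1\asymp1.$$

If the last update is made along $x^+-x$, then $s''=y''=\alpha s$ and $P''u=v/\kappa$. If it is made along $x^+-x_{k+2}$, then

$$s''=-(1-\alpha)s+\alpha'u+O(1/T),\qquad y''=-TB(\kappa s+u)/\gamma+O(1).$$

In that case put $\chi=\kappa(1-\alpha)-\alpha'\ge\frac34$. Then $y''^Ts''=T\chi+O(1)$ and $P''u=(1-\alpha)v/\chi+O(1/T)$.

In both cases $P''$ and $s''s''^T/y''^Ts''$ are bounded, so

$$H^+=c_2T^2vv^T+O(T),\qquad c_2\asymp1.$$

By (5.2), $v^Tx^+=\gamma$. Hence

$$\gamma(x^+,H^+)\asymp T^2,\qquad a(x^+,H^+)\to\gamma/\|v\|<\delta. \tag{5.4}$$

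*The norm of $B^+$.* In both cases $|y'^Ts''|\gtrsim\|y'\|\|s''\|$. For any unit vector $z$ there is thus a vector $\hat z=O(1)$ that differs from $z$ by a multiple of $s''$ and satisfies $y'^T\hat z=0$. The quadratic form of the first two terms of (2.4) is $\min_t(z+ts_j)^TB_j(z+ts_j)$. Therefore

$$z^TB^+z\le\hat z^TB_{k+2}\hat z+\frac{(y''^Tz)^2}{y''^Ts''}\le\hat z^TB_{k+1}\hat z+O(T)=O(T).$$

Together with (5.4), this proves the last inequality of the lemma for large $T$. All evaluations were made on the segments $[x,x+s]$ and $[z(0),z(1)]$, where $\|z\|<r^+$. □

**Theorem 5.2** *Fix $\eta$, $\tau$, $\tau'$, a deterministic rule, either update after a restart, and a point $x_1\in\mathbf R^3$ with $0<\|x_1\|<1$. There are a positive definite $B_1$ and a $C^\infty$ function $f$, with $\nabla^2f-I$ positive semidefinite everywhere and $f(z)=\frac12\|z\|^2$ on the unit ball, such that the accepted iterates of Algorithm 2.1 without the safeguard converge to a nonstationary point.*

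**Proof:** Choose a unit vector $v$ with $0<v^Tx_1<\|x_1\|/8$, and let $H_1=I+\sigma vv^T$. For large $\sigma$ we have $a(x_1,H_1)<\|x_1\|/8$, and (5.1) holds with $r=1$.

Starting with $F=0$, apply Lemma 5.1 repeatedly, with $\delta=2^{-i-3}\|x_1\|$ in the $i$th cycle. That cycle moves the accepted iterate by at most $2^{-i-1}\|x_1\|$. Hence all accepted iterates have norm at least $\|x_1\|/2$, and (5.1) continues to hold.

Each application leaves $F$ unchanged near all earlier evaluation points, so it does not alter the earlier cycles. Since the radii tend to infinity, the successive functions $F$ eventually agree on any bounded set. Their limit $F_\infty$ is smooth and convex, and the run on $f=\frac12\|\cdot\|^2+F_\infty$ consists of the cycles just constructed. Its accepted iterates converge to a point at which the gradient has norm at least $\|x_1\|/2$. □

## 6. Summary and Conclusions.

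For the monotone method, the curvature bounds (2.5) are needed only on the initial level set. This is not true of the watchdog method. Under Assumptions 3.1, which impose both bounds at all updates, the safeguard of BN is unnecessary. Without the safeguard, either bound alone permits convergence of the accepted iterates to a nonstationary point of a smooth strictly convex function.

Among the unconstrained convex problems of Corollary 3.2, the safeguard restores local convergence, and it restores global convergence when the function is uniformly convex. No value of its constant $\Gamma$ restores global convergence on the whole class, because a bound on the gradient need not confine the relaxed points. By Corollary 3.2, it is enough to replace the test in step 2 by any fixed upper bound on $\|d_k\|$ or on $f(x_{k+1})$.

The examples assume exact arithmetic and use ill-conditioned starting matrices, as the theory of BN allows. When the safeguard is omitted, a linear change of variables makes $B_1=I$. Theorem 4.3 requires the update (2.3) and $\tau>1/(2-2\eta)$, which narrowly excludes step halving. Theorem 5.2 has neither restriction, but its function depends on the backtracking rule. We have not analyzed watchdogs that allow several relaxed steps, or that restore the old matrix at a restart.
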